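# Prediction out-of-sample using shrinkage estimators: Stein's phenomenon without distributional assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian regression with random design, shrinkage estimators predict better than least squares. We ask how much of this improvement is available to a predictor that must never do worse than least squares, whatever the distribution of the data. Call a predictor *safe* if its leave-one-out squared error is at most that of least squares on every data set. Its mean-squared prediction error is then at most that of least squares under every exchangeable distribution, in finite samples. We determine exactly what safe predictors can gain in large samples. In the Gaussian model, the attainable gains are those of the estimators $t+g(t)$ of a normal mean that satisfy Stein's inequality $2\operatorname{div}g+|g|^2\le0$. In particular, the full gain of the James–Stein estimator is attainable in every dimension $p\ge3$, and so is that of its block version. Corresponding gains are attained under heteroscedasticity and misspecification. No improvement is possible for $p\le2$, or by a predictor that is linear in the new regressor.

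**Keywords:** (block) James–Stein estimator, prediction out-of-sample, random design, admissibility

**AMS subject classifications:** 62C15, 62J07, 62M20

## 1 Introduction

We study which improvements on least squares survive when all assumptions on the data-generating process are dropped. The regression function may be nonlinear, the errors may be skewed, heteroscedastic or heavy-tailed, and the distribution of the regressors is unknown. We require a predictor to be at least as good as least squares in all these situations, at the given sample size. One might expect this to leave room for negligible gains at best. We show that it leaves room, asymptotically, for the whole gain of every estimator whose superiority can be verified by Stein's unbiased risk estimate. Among predictors that beat least squares on each data set, it leaves room for nothing more.

For jointly Gaussian data, the phenomenon of James and Stein (1961) holds out-of-sample; see Stein (1960), Baranchik (1973) and Brown (1990). Huber and Leeb (2013) show that it can fail conditionally on the design. Leeb and Senitschnig (2018) study block James–Stein predictors. They use Gaussianity to obtain linear conditional means and constant conditional variances, and they raise the problem of removing it. That problem is our starting point, although we consider the benefit of shrinkage rather than the estimation of the prediction error.

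Beyond the Gaussian case, Brown (1966) treats location families with a known error distribution, and Cellier, Fourdrinier and Robert (1989) treat elliptically symmetric errors. Fathi et al. (2022) work with Stein kernels and zero-bias couplings, and Hansen (2016) obtains domination in local asymptotic risk. These results restrict the distribution, or they give domination only in the limit. Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021) allow arbitrary regressors. They bound the excess risk over the best linear function, which does not yield a comparison with least squares under each distribution. We borrow two devices from them: leave-one-out sums, and corrections that depend on the leverage of the new point. The differential inequality is due to Stein (1981), and the trimming in Appendix C follows Hampel (1974).

Section 2 introduces safe predictors and gives a deterministic form of Stein's phenomenon. Section 3 contains the main results, which describe the attainable gains. Section 4 treats two situations where least squares cannot be improved. The proofs are in the appendices.

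## 2 Framework

Consider $N=n+1$ pairs $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, $j=0,\dots,n$. A *predictor* $\hat y$ is a measurable function of a new regressor and of $n$ training pairs that does not depend on the order of these pairs. Let $\hat y_j$ be its value at $x_j$ when it is trained on the other pairs. The least-squares predictor $\hat y^{LS}$ uses the solution of minimal norm if the solution is not unique. Put

$$\Gamma(\hat y)=\sum_{j=0}^n(y_j-\hat y^{LS}_j)^2-\sum_{j=0}^n(y_j-\hat y_j)^2 .$$

The first sum is the PRESS statistic of Allen (1974). We call $\hat y$ **safe** if $\Gamma(\hat y)\ge0$ for every data set.

Let $R(\hat y)=\mathbb E(y_0-\hat y_0)^2$ be the mean-squared prediction error, averaged also over the training sample. If the pairs are exchangeable and $\hat y$ is safe, then

$$R(\hat y^{LS})=R(\hat y)+\mathbb E\,\Gamma(\hat y)/N, \tag{1}$$

with all terms in $[0,\infty]$. We call $\mathbb E\,\Gamma(\hat y)$ the *gain* of $\hat y$.

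A predictor knows all $N$ regressors, so it can use the $N\times p$ design matrix $X$. Suppose that $X$ has rank $p$. Write $X'X=\hat A'\hat A$, where $\hat A$ is upper triangular with positive diagonal. The columns of $U=X\hat A^{-1}$ are the successively orthonormalized regressors. Write the $j$-th row of $U$ as $\sqrt{h_j}\,v_j'$, where $|v_j|=1$ and $h_j$ is the leverage, and let $h=\max_jh_j$. Observations with $x_j=0$ are predicted by zero and omitted from all sums. We have $\sum_jh_jv_jv_j'=I_p$.

We say that the design has *gap* $\gamma$ if it has rank $p$ and

$$\sum_jh_j(v_j'Gv_j)^2\le(1-\gamma)\|G\|^2\quad\text{for all symmetric }G\text{ with }\operatorname{tr}G=0, \tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. For a random vector $x$ with positive definite $\mathbb Exx'=A'A$, factored in the same way, put $\tilde x=(A')^{-1}x$. The gap of $x$ is the largest $\gamma$ for which (2) holds with $\mathbb E[(\tilde x'G\tilde x)^2/|\tilde x|^2]$ on the left-hand side. It equals $p/(p+2)$ for centered Gaussian $x$. By the Cauchy–Schwarz inequality, it is positive unless $x$ is concentrated on the union of two complementary proper subspaces.

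Fix a block of $q$ consecutive regressors, and let the $q\times p$ matrix $\Pi$ select the corresponding coordinates. With $Y=(y_0,\dots,y_n)'$ and residual vector $e=Y-UU'Y$, put

$$t=\Pi U'Y,\qquad S^2=\sum_jh_je_j^2 .$$

Thus $|t|^2$ is the regression sum of squares of the block, adjusted for the preceding regressors.

**Theorem 1.** *Let $q\ge3$ and $\gamma\in(0,1)$. There are constants $h_*,c>0$, depending only on $\gamma$ and $p-q$, and a safe predictor $\hat y$ such that*

$$\Gamma(\hat y)\ \ge\ c\,\frac{S^4}{|t|^2+S^2} \tag{3}$$

*for every design with gap $\gamma$ and $h\le h_*$, and for every $Y\in\mathbb R^N$. Here $0/0=0$.*

No probability is involved in this statement. The conditions on the design are checked by the predictor, which returns $\hat y^{LS}$ if they fail. With homoscedastic errors of variance $\sigma^2$, the quantity $S^2$ is of order $p\sigma^2$. For $q=p$, the right-hand side of (3) therefore has the order of the James–Stein gain.

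**Corollary 2.** *For each $p\ge3$ and all sufficiently large $n$, there is a predictor with $R(\hat y)\le R(\hat y^{LS})$ under every exchangeable distribution. The inequality is strict whenever the pairs are i.i.d. with a positive Lebesgue density and $R(\hat y^{LS})<\infty$.*

The constant $c$ from our proof is very small. We use (3) as a reserve that absorbs the approximation errors of a much more effective predictor.

## 3 Block shrinkage and attainable gains

Let $T\sim N(\theta,W)$ in $\mathbb R^q$, with $W$ positive definite. The estimator $T+g(T)$ improves on $T$ by

$$\Delta_g(\theta,W)=\operatorname{tr}W-\mathbb E|T+g(T)-\theta|^2 .$$

For smooth $g$ of moderate growth, Stein's identity gives $\Delta_g=\mathbb E\,\mathcal S_Wg(T)$, where

$$\mathcal S_Wg=-2\operatorname{tr}(W\nabla g)-|g|^2 .$$

We call a locally square integrable $g$ a *solution for $W$* if $\mathcal S_Wg\ge0$ in the weak sense, that is, if

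$$\int\big(2g'W\nabla f-|g|^2f\big)\ge0\quad\text{for all smooth }f\ge0\text{ with compact support.} \tag{4}$$

A *Stein rule* is a family $g(\cdot,W)$ of solutions, one for each $W$, such that $g(st,s^2W)=s\,g(t,W)$ for $s>0$ and such that the improvement is continuous in $(\theta,W)$. Every solution $g$ for the identity matrix extends to a Stein rule. As in Berger (1976), take $g(t,W)=\lambda^{3/2}W^{-1}g(t/\sqrt\lambda)$ with $\lambda=\lambda_{\min}(W)$.

To evaluate gains, let $(x_j,u_j)$ be i.i.d. copies of a fixed pair $(x,u)$, and let

$$y_j=x_j'\beta_n+u_j,\qquad \mathbb Exx'=A'A>0,\qquad \mathbb Exu=0,\qquad \mathbb E|x|^2u^2<\infty. \tag{5}$$

Here $x'\beta_n$ is only the linear projection of the response. The conditional mean and variance of $u$ are unrestricted. Let $V=\mathbb Eu^2\tilde x\tilde x'$ be the sandwich matrix (White, 1980).

**Theorem 3.** *Fix $p$ and $\alpha\in(0,1)$. Fix disjoint blocks $\Pi_1,\dots,\Pi_B$ of at least three regressors each, and for each block a Stein rule with improvement $\Delta_b$. For every $n$ there is a safe predictor $\hat y$ such that the following holds. Under (5), if the gap of $x$ exceeds $\alpha$ and $\lambda_{\min}(V)\ge\alpha\operatorname{tr}V>0$, then*

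$$\liminf_{n\to\infty}\mathbb E\,\Gamma(\hat y)\ \ge\ \sum_b\Delta_b(\theta_b,\Pi_bV\Pi_b')-\alpha\operatorname{tr}V. \tag{6}$$

*The sum extends over those blocks for which $\Pi_b\hat A\beta_n$ converges in probability to a constant $\theta_b$ with $|\theta_b|^2\le\operatorname{tr}V/\alpha$.*

The assumptions concern only the size of the gain. Safety holds without them, at every sample size. If $\sqrt N A\beta_n\to\theta$, the convergence holds for all blocks, with $\theta_b=\Pi_b\theta$. Because $\hat A$ is triangular, the coefficients of regressors that precede a block do not enter the condition for that block. So the theorem also covers shrinkage towards a submodel whose coefficients are arbitrarily large.

The next result removes $\alpha$ in the Gaussian model and shows that nothing more is attainable.

**Theorem 4.** *Let $x\sim N(0,I_p)$ and $u\sim N(0,1)$ be independent, and let $\beta_n=\theta/\sqrt N$. For a function $\Delta:\mathbb R^p\to\mathbb R$, the following are equivalent.*

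*(i) Some sequence of safe predictors satisfies $\liminf_n\mathbb E_\theta\Gamma(\hat y)\ge\Delta(\theta)$ for all $\theta$.*

*(ii) Some solution $g$ for $I_p$ satisfies $\Delta_g(\theta,I_p)\ge\Delta(\theta)$ for all $\theta$.*

For example, take $p=3$ and the James–Stein solution $g(t)=-t/|t|^2$. At $\beta=0$, a safe predictor reduces the excess prediction error from $3/n$ to at most $2/n$, up to $o(1/n)$.

The positive-part rule $g(t)=-\min\{1,a/|t|^2\}\,t$ is a solution for $I_q$ if $0\le a\le2(q-2)$. Applied to two orthogonalized blocks, it is the limiting form of the estimator of Leeb and Senitschnig (2018). So the gain of that estimator is attainable throughout this range of tuning parameters.

The function $\nabla\log m$ is a solution for every smooth, positive, superharmonic $m$. This covers the multiple shrinkage estimators of George (1986), which average over shrinkage targets. It also covers the estimator based on the harmonic prior, which is admissible in the normal location model (Brown, 1971; Stein, 1981).

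## 4 Admissibility

Our predictors need three regressors, and they are nonlinear in $x_0$. Both features are necessary, even if safety is weakened to domination in risk.

**Theorem 5.** *Suppose that $R(\hat y)\le R(\hat y^{LS})$ whenever the pairs are i.i.d.*

*(i) If $p\le2$ and $n\ge6$, then $\hat y=\hat y^{LS}$ Lebesgue almost everywhere.*

*(ii) If $\hat y_0=x_0'\tilde\beta$, where $\tilde\beta$ depends only on the training sample, then $\hat y=\hat y^{LS}$, for every $p$ and $n$.*

In particular, no estimator of the coefficient vector other than least squares yields a safe predictor.

## 5 Conclusion

In fixed dimension, the gains certified by Stein's inequality are compatible with a finite-sample guarantee that holds for every data set. They are also the only such gains. The threshold dimension is three, as in the Gaussian theory.

The constructions are explicit, but their constants require very small leverages, so we do not propose them for practical use. We have not determined the smallest sample size in Corollary 2. We also do not know whether minimax estimators that violate (4) can be matched by predictors that dominate least squares in risk without being safe.

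## Appendix A. Technical details on deleting an observation

Assume $h\le1/12$. Put $m_j=1-h_j$, $c_{ij}=v_i'v_j$, $z_j=\Pi v_j$ and $\xi_j=\sqrt{h_j}\,e_j$. Then $S=|\xi|$, and

$$\sum_j\xi_jv_j=0,\qquad\sum_ih_ic_{ij}^2=1. \tag{7}$$

We regard the following as functions of $(t,\xi)$:

$$Q=|t|^2+S^2,\qquad \Omega=S^4/Q,\qquad \hat V=\sum_i\xi_i^2v_iv_i',\qquad \hat W=\Pi\hat V\Pi'.$$

Recall that $y_j-\hat y_j^{LS}=e_j/m_j$. Replacing $y_j$ by $\hat y_j^{LS}$ therefore changes $(t,\xi)$ into

$$t^j=t-\xi_jz_j/m_j,\qquad \xi^j_j=0,\qquad \xi^j_i=\xi_i+b_{ij}\xi_j\quad(i\ne j),$$

where $b_{ij}=h_ic_{ij}/m_j$. The pair $(t^j,\xi^j)$ does not depend on $y_j$. By (7),

$$|b_{ij}|\le2h|c_{ij}|,\qquad \sum_{i\ne j}b_{ij}^2\le2h. \tag{8}$$

We also use a simplified deletion $(t^{[j]},\xi^{[j]})$. Here $t^{[j]}=t-\xi_jz_j$, and $\xi^{[j]}$ is $\xi$ with its $j$-th entry set to zero. The two deletions are within distance $2\sqrt h\,|\xi_j|$ of each other, and each is within $2|\xi_j|$ of $(t,\xi)$. For a function $f$, we write $f^j$ and $f^{[j]}$ for its values at these points.

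If $(\bar t,\bar\xi)$ is within distance $2S$ of $(t,\xi)$ and $M\ge1$, then

$$\frac{|\bar\xi|^2}{|\bar t|^2+M|\bar\xi|^2}\le\frac{CS^2}{|t|^2+MS^2} \tag{9}$$

with an absolute constant $C$. This follows from $|\bar\xi|\le3S$ and $|t|^2\le2|\bar t|^2+8S^2$.

Given functions $F_j(t,\xi)$, which may depend on the design, define

$$\hat y_j=\hat y_j^{LS}+m_j\sqrt{h_j}\,F_j^j .$$

All our choices are equivariant under relabeling of the observations, so this defines a predictor. They vanish at $\xi=0$, so we may assume $S>0$. Expanding the squares gives

$$\Gamma(\hat y)\ge2I(F)-J(F),\qquad I(F)=\sum_j\xi_jF_j^j,\qquad J(F)=\sum_jh_j(F_j^j)^2. \tag{10}$$

The lower bound is concave in $F$. Minkowski's inequality gives

$$J(F)^{1/2}\le\Big(\sum_jh_jF_j^2\Big)^{1/2}+\Big(h\sum_j(F_j^j-F_j)^2\Big)^{1/2}. \tag{11}$$

If $F_j=v_j'K$ for a vector-valued $K$, then $\sum_jh_jF_j^2=|K|^2$ and, by (7), $I(F)=\sum_j\xi_jv_j'(K^j-K)$.

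**Lemma A.1.** *Under (5), $U'Y-\hat A\beta_n$ converges in distribution to $N(0,V)$. Moreover, in probability, $h\to0$, $\max_j|\xi_j|\to0$, $\hat V\to V$, and the largest gap of the design converges to the gap of $x$.*

*Proof.* The $j$-th row of $U$ is the transpose of $B_n\tilde x_j/\sqrt N$, where $B_n\to I_p$ in probability. With $\mathbf u=(u_0,\dots,u_n)'$, the first claim is the central limit theorem for $U'\mathbf u$. Finite second moments imply that $\max_j|x_j|$ and $\max_j|x_ju_j|$ are $o_P(\sqrt N)$. The vector $\xi$ differs from $(\sqrt{h_j}\,u_j)_j$ by at most $\sqrt h\,|U'\mathbf u|$ in norm. Together with the law of large numbers, this gives the next three claims. The last follows by applying the law of large numbers to $(x'Gx)^2/|x|^2$, whose gradient is at most $6\|G\|^2|x|$ in norm. ∎

## Appendix B. Proof of Theorem 1

The correction has four parts. The first shrinks. The others compensate for heteroscedasticity, lack of fit and outliers. Put

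$$\mu=\max_j|\xi_j|/S,\qquad \kappa=\mu+\sqrt h,\qquad D=|t|^2+MS^2,$$

where $M\ge1$ is chosen later. Constants $C$ are absolute unless they carry subscripts. By (8),

$$\sum_i|\xi_i^2-(\xi_i^j)^2|\le C\kappa S|\xi_j|. \tag{12}$$

When $|t|$ is large, the gain we seek has order $|t|^{-2}$. Skewed residuals would contribute terms of order $|t|^{-1}$. The next lemma cancels them exactly.

**Lemma B.1.** *Let $a^0_{ij}=|z_i|^2z_j-(z_i'z_j)z_i$. There are vectors $a_{ij}$, $i\neq j$, depending only on the design, with $|a_{ij}-a_{ij}^0|\le12h|c_{ij}|$, such that the functions $P_j=\sum_{i\ne j}a_{ij}\xi_i^2$ satisfy $\sum_j\xi_jP_j^j=0$ for every $Y$.*

*Proof.* Consider the linear system

$$a_{ij}=a^0_{ij}+c_{ij}d_i-2b_{ji}a_{ji},\qquad d_i=\sum_{l\ne i}b_{li}^2a_{li}.$$

By (8), its right-hand side is a contraction for the norm $\max|a_{ij}|$, with constant $6h\le1/2$. Since $|a^0_{ij}|\le1$, the unique solution satisfies $|a_{ij}|\le2$ and the stated bound. Expanding the squares gives

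$$\sum_j\xi_jP_j^j=\sum_i\xi_i^2\Big[\sum_{j\ne i}(a_{ij}+2b_{ji}a_{ji})\xi_j+d_i\xi_i\Big]=\sum_i\xi_i^2\sum_j(a^0_{ij}+c_{ij}d_i)\xi_j,$$

because $a^0_{ii}=0$ and $c_{ii}=1$. The last coefficient is linear in $v_j$, so the inner sum vanishes by (7). ∎

Let $\lambda_1\ge\dots\ge\lambda_q\ge0$ be the eigenvalues of $\hat W$, and put

$$\Phi=\sum_{k,l\ge2,\ k\ne l}\lambda_k\lambda_l=(\operatorname{tr}\hat W)^2-\|\hat W\|^2-2\lambda_1(\operatorname{tr}\hat W-\lambda_1). \tag{13}$$

**Lemma B.2.** *For $F_{1,j}=-P_j't/D$, we have $I(F_1)\ge(\Phi-C_M\kappa S^4)/D$ and $J(F_1)\le C_M\Omega$.*

*Proof.* By Lemma B.1,

$$I(F_1)=\frac1D\sum_j\xi_j\Big[(P_j^j)'(t-t^j)-\frac{(P_j^j)'t^j}{D^j}(D-D^j)\Big].$$

Let $L=(\operatorname{tr}\hat W)I_q-\hat W$. With constants depending on $M$, (12) gives

$$P_j^j=Lz_j+O(\kappa S^2),\qquad t-t^j=\xi_jz_j+O(h|\xi_j|),\qquad D-D^j=2\xi_jz_j't+O(\kappa|\xi_j|\sqrt D).$$

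By (9), $(P_j^j)'t^j/D^j=O(S^2/\sqrt D)$. So the square bracket is $O(|\xi_j|S^2)$. Since the bracket equals $D\,(P_j^j)'(t/D-t^j/D^j)$, this says that

$$(P_j^j)'t^j/D^j=(P_j^j)'t/D+O(|\xi_j|S^2/D). \tag{14}$$

Substituting these estimates yields

$$D\,I(F_1)=\operatorname{tr}(\hat WL)-2t'\hat WLt/D+O(\kappa S^4).$$

The eigenvalues of $\hat WL$ are $\lambda_k(\operatorname{tr}\hat W-\lambda_k)$, and the largest is the one with $k=1$. This proves the first bound.

For each $i$, Lemma B.1 and (7) give $\sum_{j\neq i}h_j(a_{ij}'t)^2\le C|t|^2$. Hence $\sum_jh_jF_{1,j}^2\le CS^4/D$. By (12) and (14), $|F_{1,j}^j-F_{1,j}|\le C_M|\xi_j|S/\sqrt D$. Now use (11). ∎

The quantity $\Phi$ is nonnegative, but it can vanish if $\hat V$ is far from a multiple of the identity. Put $G=\hat V-S^2I_p/p$, and define the tensor $Z=\sum_i\xi_iv_i^{\otimes3}$.

**Lemma B.3.** *Let $F_{2,j}=-\langle Z,v_j\otimes\hat V\rangle/D$ and $F_{3,j}=\langle Z,v_j^{\otimes3}\rangle S^2/D$. With $\mathcal E=C(\kappa+M^{-1/2})S^3(\|Z\|+S)$, we have*

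$$D\,I(F_2)\ge\gamma\|G\|^2-\mathcal E,\qquad D\,I(F_3)\ge S^2\|Z\|^2-3S^4-\mathcal E .$$

*Both $J(F_2)$ and $J(F_3)$ are at most $CS^2(\|Z\|^2+S^2)/Q$.*

*Proof.* Since $\sum_ih_iv_iv_i'=I_p$, every tensor $Z_0$ satisfies

$$\sum_ih_i\langle Z_0,v_i^{\otimes3}\rangle^2\le\sum_ih_i\|Z_0(v_i,\cdot,\cdot)\|^2=\|Z_0\|^2. \tag{15}$$

By duality and (7), $\|\sum_ih_ic_{ij}v_i^{\otimes3}\|\le1$. Therefore

$$Z-Z^j=\frac{\xi_j}{m_j}\Big(v_j^{\otimes3}-\sum_ih_ic_{ij}v_i^{\otimes3}\Big)$$

has norm at most $3|\xi_j|$. Next, write

$$\frac{\hat V}{D}-\frac{\hat V^j}{D^j}=\frac{\hat V-\hat V^j}{D}+\frac{\hat V^j}{D^j}\,\frac{D^j-D}{D}.$$

We have $|D^j-D|\le C|\xi_j|(|t|+M\kappa S)$ and $S|t|\le D/\sqrt M$. By (9) and (12), the displayed matrix has trace norm at most $C(\kappa+M^{-1/2})S|\xi_j|/D$. Its trace is the increment of $S^2/D$. In $I(F_2)$ and $I(F_3)$ we may thus evaluate $\hat V/D$ and $S^2/D$ at the undeleted data, with an error of at most $\mathcal E/D$.

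After this replacement, (7) shows that $D\,I(F_2)$ becomes

$$\sum_j\xi_j\langle Z-Z^j,v_j\otimes\hat V\rangle=\|\hat V\|^2-\sum_ih_i(v_i'\hat Vv_i)^2+O(hS^4).$$

The main term equals $\|G\|^2-\sum_ih_i(v_i'Gv_i)^2$, which is at least $\gamma\|G\|^2$ by (2). Similarly, $D\,I(F_3)$ becomes

$$S^2\sum_j\xi_j\langle Z^j,v_j^{\otimes3}\rangle\ge S^2(\|Z\|^2-3S^2).$$

For both corrections, (15) gives $\sum_jh_jF_j^2\le\|Z\|^2S^4/D^2$. The increment bounds give $|F_j^j-F_j|\le C|\xi_j|S(\|Z\|+S)/D$. Apply (11). ∎

These bounds are useful if $\mu$ is small. The last correction gains arbitrarily much if $\mu$ is not small, while its loss remains bounded.

**Lemma B.4.** *Let $w(\pi)=\pi-\pi^2/6$, $D_r=S^2+|t|^2/r$ and $K_r=-\sum_i\xi_iv_i\,w(\xi_i^2/D_r)$. For $\Lambda>1$, put $F_{4,j}=v_j'\int_1^\Lambda K_r\,dr/r$. Then*

$$I(F_4)\ge\Big(\frac{\mu^6\log\Lambda}{12}-C_0-C_\Lambda\sqrt h\Big)\Omega,\qquad J(F_4)\le C_\Lambda\Omega,$$

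*where $C_0$ is absolute.*

*Proof.* The integral defining $F_4$ has norm at most $C_\Lambda S^3/Q$. Its derivative in $(t,\xi)$ has operator norm at most $C_\Lambda S^2/Q$. With (9) and (11), this bounds $J(F_4)$. It also lets us use the simplified deletion in $I(F_4)$, with an error of at most $C_\Lambda\sqrt h\,\Omega$. We claim that, for $r\ge1$,

$$\sum_j\xi_jv_j'(K_r^{[j]}-K_r)\ge\frac{\mu^6S^4}{12D_r}-\frac{CS^6}{rD_r^2}. \tag{16}$$

The lemma follows on integrating against $dr/r$, since $D_r\le Q$ and $\int_1^\infty S^6(rS^2+|t|^2)^{-2}dr=\Omega$.

To prove (16), first set $\xi_j$ to zero while keeping $t$ fixed. Rescale so that $D_r=1$, and put $a_i=|\xi_i|$, $\pi_i=a_i^2$ and $\pi_*=1-\sum_i\pi_i$. Since $w$ is increasing on $[0,1]$, this step contributes at least

$$\sum_j\pi_jw(\pi_j)-\sum_{i\ne j}a_ia_j\Big[w\Big(\frac{\pi_i}{1-\pi_j}\Big)-w(\pi_i)\Big].$$

By concavity, the bracket is at most $\pi_i\pi_j(1-\pi_i/3)/(1-\pi_j)$. Let $f(a)=a-a^3/3$, so that $w(\pi_j)=a_jf(a_j)+\pi_j^2/6$. Using $1-\pi_j=\pi_*+\sum_{i\ne j}\pi_i$, we bound the contribution below by

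$$\frac16\sum_j\pi_j^3+\pi_*\sum_j\frac{\pi_ja_jf(a_j)}{1-\pi_j}+\sum_{i<j}\pi_i\pi_j\big(f(a_j)-f(a_i)\big)\Big(\frac{a_j}{1-\pi_j}-\frac{a_i}{1-\pi_i}\Big).$$

The last sum is nonnegative, because $f$ is increasing on $[0,1]$. In the original scale, with $s_k=\sum_i|\xi_i|^k$, the contribution is thus at least

$$H_r=\frac{s_6}{6D_r^2}+\frac{2|t|^2s_4}{3rD_r^2}\ \ge\ \frac{\mu^6S^4}{6D_r}.$$

If some $\pi_j=1$, the rescaled contribution is $5/6$, and the same bound holds.

Now move $t$ to $t^{[j]}$. Put $S_j^2=S^2-\xi_j^2$. Since $w$ is 1-Lipschitz, the $j$-th summand in (16) changes by at most

$$\xi_j^2\Big(\sum_{i\ne j}|\xi_i|^3\Big)\sup_{\bar t}\frac{2|\bar t|}{r(S_j^2+|\bar t|^2/r)^2},$$

where $\bar t$ ranges over the segment from $t$ to $t^{[j]}$. There is no change if $S_j=0$. On the segment, $D_r\le3S^2+2|\bar t|^2/r$.

The indices with $\xi_j^2\le S^2/2$ together contribute at most $CS^2s_3(|t|+S)/(rD_r^2)$. Since $s_3\le S\sqrt{s_4}\le S^3$, this is at most $H_r/4+CS^6/(rD_r^2)$.

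At most one index has $\xi_j^2>S^2/2$. Using $S_j^2/(S_j^2+|\bar t|^2/r)\le3S^2/D_r$, we bound its contribution by $CS^5r^{-1/2}D_r^{-3/2}$. In this case $H_r\ge S^4/(48D_r)$, so the contribution is again at most $H_r/4+CS^6/(rD_r^2)$. This proves (16). ∎

*Proof of Theorem 1.* Constants may now depend on $\gamma$ and $p-q$. We first show that

$$\Phi+\gamma\|G\|^2\ge c_1S^4 \tag{17}$$

for some $c_1>0$. Let $S=1$. If $G=0$, then

$$\Phi=(q-1)(q-2)/p^2\ge2/(3+p-q)^2 .$$

This is where $q\ge3$ is used. In general, each of $\operatorname{tr}\hat W$, $\|\hat W\|$ and $\lambda_1$ differs from its value at $G=0$ by at most $(1+\sqrt{p-q})\|G\|$. By (13), $\Phi$ is bounded away from zero if $\|G\|$ is small. Since $\Phi\ge0$ always, (17) follows.

For $\eta\in(0,1)$, Lemmas B.2 and B.3 and Young's inequality now give

$$D\,I(F_1+F_2+\eta F_3)\ge\frac\eta2S^2\|Z\|^2+\Big(c_1-3\eta-\frac{C}{\eta\sqrt M}-C_{M,\eta}\,\kappa\Big)S^4 .$$

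Choose $\eta$ small and then $M$ large. Put $\Omega_+=S^2(\|Z\|^2+S^2)/Q\ge\Omega$. Since $Q\le D\le MQ$, we obtain

$$I(F_1+F_2+\eta F_3)\ge c_2\Omega_+-C_1(\mu+\sqrt h)\Omega$$

with $c_2>0$. Let $\eta'=c_2/(4C_0)$. Choose $\Lambda$ so large that

$$\eta'\mu^6(\log\Lambda)/12-C_1\mu\ge-c_2/4\quad\text{for all }\mu\in[0,1].$$

Finally choose $h_*\le1/12$ with $(C_1+\eta'C_\Lambda)\sqrt{h_*}\le c_2/4$.

Then $F=F_1+F_2+\eta F_3+\eta'F_4$ satisfies $I(F)\ge c_2\Omega_+/4$ and $J(F)\le C_2\Omega_+$. For $F^*=c_2F/(4C_2)$ it follows that

$$2I(F^*)-J(F^*)\ge c\,\Omega, \tag{18}$$

where $c=c_2^2/(16C_2)$. Use $F^*$ on designs with gap $\gamma$ and $h\le h_*$, and least squares on all others. The theorem follows from (10). ∎

*Proof of Corollary 2.* Take $q=p$ and $\gamma=1/2$. By Lemma A.1, a Gaussian design satisfies the conditions of Theorem 1 with positive probability if $n$ is large. So these designs form a set of positive Lebesgue measure. On it, $S>0$ for almost every $Y$. Apply (1). ∎

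## Appendix C. Technical details for Section 3

We apply the given rule to a version of $t$ from which large residuals have been removed. The simplified deletion of such a residual leaves that statistic unchanged, and deleting the small residuals reproduces Stein's identity. Theorem 1 pays for the remaining errors.

Put $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\ell(t)=\langle t\rangle^{-5/2}$. Using $f^2$ in (4), together with the Cauchy–Schwarz inequality, gives

$$\int|g|^2f^2\le16\int|W\nabla f|^2. \tag{19}$$

So the integrals of $|g|^2$ over unit balls are bounded, uniformly in the center and in the solution. In particular, $\Delta_g$ is finite.

**Lemma C.1.** *Let $q\ge3$, $\operatorname{tr}W=1$ and $\varrho>0$, and let $g$ be a solution for $W$. There are a smooth $\tilde g$ and a constant $C$ such that*

$$|\tilde g|\le C\langle t\rangle\ell,\qquad \|\nabla\tilde g\|+\|\nabla^2\tilde g\|\le C\ell,\qquad \mathcal S_W\tilde g\ge\ell/C, \tag{20}$$

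*and such that $\Delta_{\tilde g}(\theta,W)\ge\Delta_g(\theta,W)-\varrho$ for $|\theta|\le1/\alpha$.*

*Proof.* Let $a>0$ be small, and let $g_1$ be $g$ mollified at radius $a$. It is a solution, by Jensen's inequality. For a sufficiently large $r$, there is a smooth $\vartheta:\mathbb R^q\to[0,\pi/2]$ that equals $0$ for $|t|\le1/a$, equals $\pi/2$ for $|t|\ge r$, and satisfies $|\nabla\vartheta|\le a/\langle t\rangle$. With $\chi=\cos^2\vartheta$,

$$\mathcal S_W(\chi g_1)=\chi\,\mathcal S_Wg_1+\chi(1-\chi)|g_1|^2-2g_1'W\nabla\chi\ge-4|W\nabla\vartheta|^2 .$$

Let $\phi=(1+|t|^2/r^2)^{-1/4}$, $c_W=\lambda_{\min}(W)^2/2$ and $g_2=-c_W\phi\,W^{-1}t/\langle t\rangle^2$. Since $q\ge3$,

$$\operatorname{div}(\phi t/\langle t\rangle^2)\ge(q-5/2)\,\phi/\langle t\rangle^2\ge\phi/(2\langle t\rangle^2).$$

Hence $\mathcal S_Wg_2\ge c_W\phi/(2\langle t\rangle^2)$. Put $\tilde g=(1-a)\chi g_1+ag_2$. For $a\le c_W/32$, concavity of $\mathcal S_W$ gives $\mathcal S_W\tilde g\ge ac_W\phi/(4\langle t\rangle^2)$. This and the form of $g_2$ give (20).

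As $a\to0$, we have $\tilde g\to g$ locally in $L^2$. By (19), the convergence also holds in $L^2(N(\theta,W))$, uniformly for bounded $\theta$. This gives the last claim. ∎

Fix a block, its Stein rule with improvement $\Delta$, and $\varrho=\alpha/6$. Let $\mathcal W$ be the compact set of symmetric matrices with trace one and smallest eigenvalue at least $\alpha$. Apply Lemma C.1 at each point of $\mathcal W$. By continuity and compactness, we obtain finitely many $W_l$, functions $g_l$ satisfying (20), and neighborhoods of the $W_l$ that cover $\mathcal W$, with the following properties. With $G_l=\mathcal S_{W_l}g_l$, each $W$ in the $l$-th neighborhood satisfies

$$\mathcal S_Wg_l\ge(1-\varrho/2)G_l,\qquad \mathbb E\,G_l(T)\ge\Delta(\theta,W)-2\varrho, \tag{21}$$

for $T\sim N(\theta,W)$ and $|\theta|\le1/\alpha$.

Choose Lipschitz functions $\zeta_l\ge0$ supported in these neighborhoods, with $\sum_l\zeta_l^3\le1$ everywhere and with equality on $\mathcal W$. The function

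$$\bar G(t,W)=\sum_l\zeta_l(W)^3G_l(t)$$

is bounded, continuous and nonnegative. Write $\hat\sigma^2=\operatorname{tr}\hat W$.

**Lemma C.2.** *For each sufficiently small $\delta>0$ there is a map $K(t,\xi)\in\mathbb R^q$ with the following properties. The constants do not depend on $N$ or on the design, and $C$ does not depend on $\delta$.*

*(i) $K$ is $C_\delta$-Lipschitz, $|K|\le CS$, and $K=0$ unless $Q\le C_\delta S^2$.*

*(ii) For every $Y$, there is $H\ge0$ with*

$$2\sum_j\xi_jz_j'K^{[j]}-|K|^2\ge H-C\sqrt\delta\,\Omega .$$

*(iii) If $\max_j|\xi_j|<\delta^3\hat\sigma/2$ and $\sqrt Q<\hat\sigma/\delta$, then*

$$H\ge\hat\sigma^2\big[(1-\varrho)\bar G(t/\hat\sigma,\hat W/\hat\sigma^2)-\varrho\big].$$

*Proof. Construction.* Let $\eta\in(0,1/2)$ be small; it is fixed before $\delta$. Let $\omega$ be a Lipschitz function with values in $[0,1]$, such that $\omega(r)=1$ for $|\log r|\le2\eta(1-\eta)$ and $\omega(r)=0$ for $|\log r|\ge2\eta$. Let $\hat g_l(t)$ be $g_l(t)$ times a fixed smooth cutoff function of $\delta|t|$, which equals one on $[0,1]$ and zero on $[2,\infty)$. The upper bounds in (20) hold for $\hat g_l$, uniformly in $\delta$. Put

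$$\psi_\tau(a)=\operatorname{sign}(a)\min\{|a|,(2\tau-|a|)_+\},\qquad W(\tau)=\sum_i\xi_i\psi_\tau(\xi_i)z_iz_i' .$$

Note that $a\psi_\tau(a)$ lies in $[0,\tau^2]$ and is nondecreasing in $\tau$. For each scale $s>0$, define

$$t_s=\frac1s\Big(t-\sum_i\big(\xi_i-\psi_{\delta s}(\xi_i)\big)z_i\Big),\qquad W_s=\frac{W(\delta s)}{s^2},$$

$$\chi_{l,s}=\zeta_l\Big(\frac{W_s}{\operatorname{tr}W_s}\Big)\,\omega(\operatorname{tr}W_s)\,\omega\Big(\frac{\operatorname{tr}W(\delta^3s)}{s^2}\Big),\qquad k_s=s\sum_l\chi_{l,s}^3\,\hat g_l(t_s),$$

with $\chi_{l,s}=0$ if one of the traces vanishes. Finally, let

$$\varphi_s=\min\big\{1,\big(2-\delta^2\log(\sqrt Q/s)\big)_+\big\},\qquad d\nu=\frac{ds}{2\eta s},\qquad K=\int_0^\infty\varphi_sk_s\,d\nu .$$

*Part (i).* We have $|k_s|\le Cs$, and the integrand vanishes unless $e^{-2/\delta^2}\sqrt Q\le s\le2S$. On the ball $\sqrt Q\le e^{2/\delta^2}s$, at most $C_\delta$ entries of $\xi$ exceed $\delta s$ in modulus. So $\varphi_sk_s$ is $C_\delta$-Lipschitz in $(t,\xi)$. Near any nonzero point, the contributing scales have $\nu$-measure at most $C_\delta$. This proves (i).

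*Relevant scales.* Call $s$ relevant if $s\le2S$ and $|t_s|\le3/\delta$. The simplified deletion changes $t_s$ by $-\psi_{\delta s}(\xi_j)z_j/s$, which has norm at most $\delta$. Hence $k_s$ and all $k_s^{[j]}$ vanish for irrelevant $s$. For relevant $s$, we have $|t|\le3s/\delta+S^2/(\delta s)$, and so $\sqrt Q\le15S^2/(\delta s)$. Equivalently,

$$s\le s_*:=15\sqrt\Omega/\delta. \tag{22}$$

By (7), the sum in (ii) equals

$$\int\sum_j\xi_jz_j'\Big[\varphi_s(k_s^{[j]}-k_s)+(\varphi_s^{[j]}-\varphi_s)k_s^{[j]}\Big]d\nu. \tag{23}$$

*The second term in (23).* If $|\xi_j|\le\sqrt Q/4$, then $|\varphi_s^{[j]}-\varphi_s|\le4\delta^2|\xi_j|/\sqrt Q$. These indices contribute at most $C\delta^2s_*S^2/\sqrt Q\le C\delta\,\Omega$ in modulus.

If $|\xi_j|>\sqrt Q/4$, then $S^2\le16\Omega$, and $\varphi_s^{[j]}=\varphi_s=1$ unless $s\le3e^{-1/\delta^2}\sqrt Q$. These indices contribute at most $C\delta^2\Omega$.

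*The first term in (23).* Fix $l$ and a relevant $s$. Rescale so that $s=1$, and write $\chi=\chi_{l,s}$ and $\ell=\ell(t_s)$. We claim that

$$2\sum_j\xi_jz_j'\Big[(\chi^{[j]})^3\hat g_l(t_s^{[j]})-\chi^3\hat g_l(t_s)\Big]\ge\chi^3\Big[-2\operatorname{tr}\big(W_s\nabla\hat g_l(t_s)\big)-\eta\ell\Big]-C\delta^{5/2}. \tag{24}$$

Only indices with $|\xi_j|<2\delta$ contribute. Put $w_j=\xi_j\psi_\delta(\xi_j)|z_j|^2\le\delta^2$. If $\chi$ and all $\chi^{[j]}$ vanish, (24) is trivial. Otherwise $\sum_jw_j=\operatorname{tr}W_s\le C$, and Taylor's formula gives

$$\sum_j\xi_jz_j'\big[\hat g_l(t_s^{[j]})-\hat g_l(t_s)\big]=-\operatorname{tr}\big(W_s\nabla\hat g_l(t_s)\big)+O(\delta\ell).$$

Also $|\chi^{[j]}-\chi|\le Cw_j$, so that $|(\chi^{[j]})^3-\chi^3|\le Cw_j(\chi^2+\delta^4)$. By Young's inequality, the change of $\chi$ contributes at most

$$C\delta(\chi^2+\delta^4)\langle t_s\rangle\ell\le\frac\eta2\chi^3\ell+C\delta^3\langle t_s\rangle^3\ell .$$

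The last term equals $C\delta^3\langle t_s\rangle^{1/2}$, which is at most $C\delta^{5/2}$ because $s$ is relevant. This proves (24) for small $\delta$.

*The term $|K|^2$.* Suppose that $k_s\ne0$ and $k_{s'}\ne0$, with $\delta^2s\le s'\le s$. Then

$$e^{-2\eta}s^2\le\operatorname{tr}W(\delta^3s)\le\operatorname{tr}W(\delta s')\le e^{2\eta}s'^2,$$

so $s'\ge e^{-2\eta}s$. Let $\bar s\le s_*$ be the supremum of the scales with $k_s\neq0$, if there are any. All these scales lie in $(0,\delta^2\bar s]\cup[e^{-2\eta}\bar s,\bar s]$. The first interval contributes at most $C\delta\sqrt\Omega$ to $|K|$. The second has $\nu$-measure one. Jensen's inequality therefore gives

$$|K|^2\le(1+\eta)\int\varphi_ss^2\sum_l\chi_{l,s}^3|\hat g_l(t_s)|^2d\nu+C\delta^2\Omega. \tag{25}$$

*Parts (ii) and (iii).* If $\chi_{l,s}\ne0$ and $\eta$ is small, then at the point $t_s$,

$$-2\operatorname{tr}(W_s\nabla\hat g_l)-(1+\eta)|\hat g_l|^2-\eta\ell\ge(1-\varrho)G_l-C\delta^{5/2}.$$

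For $|t_s|\le1/\delta$, this follows from (20), (21) and $\operatorname{tr}W_s=1+O(\eta)$. For larger $|t_s|$, all terms are $O(\delta^{5/2})$. By (22),

$$\int_0^{s_*}\delta^{5/2}s^2\,d\nu\le C\sqrt\delta\,\Omega .$$

Combining (23)–(25) proves (ii), with

$$H=(1-\varrho)\int_{s\text{ relevant}}\varphi_ss^2\sum_l\chi_{l,s}^3G_l(t_s)\,d\nu .$$

Under the conditions of (iii), consider the scales with $|\log(s/\hat\sigma)|\le\eta(1-\eta)$. They have $\nu$-measure $1-\eta$. Each is relevant and has $t_s=t/s$, $\varphi_s=1$ and $\chi_{l,s}=\zeta_l(\hat W/\hat\sigma^2)$. Since each $G_l$ is continuous and vanishes at infinity, (iii) holds if $\eta$ is small enough. ∎

*Proof of Theorem 3.* Attach an index $b$ to the objects belonging to block $b$. Let $F_b^*$ satisfy (18) with $\gamma=\alpha$, and with a constant $c$ common to all blocks. Put $\tilde F_j=\sum_bz_{b,j}'K_b$. Since the blocks are disjoint, $\sum_jh_j\tilde F_j^2=\sum_b|K_b|^2$.

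By Lemma C.2(i) and (9), for each $b$ either $S^2\le C_\delta\Omega_b$, or $K_b$ vanishes at the data and at all their deletions. Moreover, $|K_b^j-K_b^{[j]}|\le C_\delta\sqrt h\,|\xi_j|$ and $|K_b^j-K_b|\le C_\delta|\xi_j|$. Hence (11) and Lemma C.2(ii) give

$$2I(\tilde F)-J(\tilde F)\ge\sum_b\Big[H_b-(C\sqrt\delta+C_\delta\sqrt h)\,\Omega_b\Big].$$

Choose $\delta$, and then a bound $h_{**}$ for $h$, so that $C\sqrt\delta+C_\delta\sqrt{h_{**}}\le\varrho c/B$ and so that (18) applies. For

$$F=(1-\varrho)\tilde F+\frac\varrho B\sum_bF_b^*,$$

concavity in (10) gives

$$\Gamma(\hat y)\ge(1-\varrho)\sum_bH_b\ge0 .$$

Use this predictor if the design has gap $\alpha$ and $h\le h_{**}$, and use least squares otherwise. The resulting predictor is safe.

Under the assumptions of the theorem, Lemma A.1 shows that the design qualifies with probability tending to one. Take a block that appears in (6), and put $V_b=\Pi_bV\Pi_b'$ and $\sigma_b^2=\operatorname{tr}V_b$. Then $V_b/\sigma_b^2\in\mathcal W$ and $|\theta_b|/\sigma_b\le1/\alpha$. By Lemma A.1, $(t,\hat W,S^2)$ converges in distribution to $(T,V_b,\operatorname{tr}V)$ with $T\sim N(\theta_b,V_b)$.

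The first condition of Lemma C.2(iii) holds with probability tending to one. By Markov's inequality, the second fails with limiting probability at most $3\delta^2/\alpha^2$. We may assume that $\delta$ was chosen with $3\delta^2\sup\bar G/\alpha^2\le\varrho$. Set $H_b=0$ on designs that do not qualify. Fatou's lemma and (21) give

$$\liminf_n\mathbb EH_b\ge(1-\varrho)\big[\Delta_b(\theta_b,V_b)-2\varrho\sigma_b^2\big]-2\varrho\sigma_b^2 .$$

Since $\Delta_b\le\sigma_b^2$, the block contributes at least $\Delta_b-6\varrho\sigma_b^2$ to the limiting gain. Summing over the blocks proves (6). ∎

*Proof of Theorem 4.* Assume (ii). If $p\le2$, there are test functions that equal one on any given ball and have arbitrarily small $\int|\nabla f|^2$. Then (19) forces $g=0$, and least squares satisfies (i).

If $p\ge3$, extend $g$ to a Stein rule and apply Theorem 3 with one block and $\alpha<1/p$. That theorem allows any convergent sequence of local parameters. Hence

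$$\liminf_n\ \inf_{|\theta|^2\le p/\alpha}\big[\mathbb E_\theta\Gamma(\hat y)-\Delta_g(\theta,I_p)\big]\ge-\alpha p .$$

Letting $\alpha$ tend to zero sufficiently slowly with $n$ gives (i).

Assume (i). Let $\hat\beta$ be the least-squares estimator from the training sample, and put

$$d_n=\sqrt N(\hat y_0-x_0'\hat\beta),\qquad T_n=N^{-1/2}\sum_{j=1}^nx_jy_j .$$

Since $R(\hat y)\le R(\hat y^{LS})$, we have $\mathbb E_\theta d_n^2\le4\mathbb E_\theta|\sqrt N\hat\beta-\theta|^2=O(1)$. By (1),

$$\mathbb E_\theta\Gamma(\hat y)=\mathbb E_0\Big[L_n\big(-2d_nx_0'(\sqrt N\hat\beta-\theta)-d_n^2\big)\Big],$$

where $L_n$ is the likelihood ratio of the training sample.

Work under $\theta=0$. Along a subsequence, $(d_n,x_0,T_n)$ converges in distribution to some $(d,x_0,T)$, where $x_0$ and $T$ are independent standard normal vectors. Put $g(T)=\mathbb E[d\,x_0\mid T]$. Bessel's inequality gives $|g(T)|^2\le\mathbb E[d^2\mid T]$.

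Both $\sqrt N\hat\beta-T_n$ and $L_n-\exp(\theta'T_n-|\theta|^2/2)$ tend to zero in probability. Every fixed moment of $\sqrt N\hat\beta$ and of $L_n$ is eventually bounded. So the terms that are linear in $d_n$ are uniformly integrable. Applying Fatou's lemma to the quadratic term, we get, along the subsequence,

$$\Delta(\theta)\le\limsup\mathbb E_\theta\Gamma(\hat y)\le\Delta_g(\theta,I_p)\quad\text{for all }\theta .$$

It remains to verify (4). Let $f\ge0$ be smooth with compact support. The weight $f(T_n+x_0y_0/\sqrt N)$ is symmetric in all $N$ observations. Multiply $\Gamma(\hat y)\ge0$ by this weight and use exchangeability to obtain

$$0\le\mathbb E_0\Big[f(T_n+x_0y_0/\sqrt N)\big(2\sqrt Ny_0d_n-2d_nx_0'\sqrt N\hat\beta-d_n^2\big)\Big].$$

Here $y_0$ is standard normal and independent of $(d_n,x_0,T_n)$. By Taylor's formula, the first term has expectation $2\mathbb E_0[d_nx_0'\nabla f(T_n)]+O(N^{-1/2})$. Passing to the limit as before gives

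$$0\le\mathbb E\big[2g(T)'\nabla f(T)-2f(T)g(T)'T-f(T)|g(T)|^2\big]=\int\big(2g'\nabla(f\phi_p)-|g|^2f\phi_p\big),$$

where $\phi_p$ is the standard normal density. Every test function in (4) has the form $f\phi_p$. ∎

## Appendix D. Technical details for Section 4

*Proof of Theorem 5(i).* We use the method of Blyth (1951), in the form of Brown and Hwang (1982). Let $y=x'\beta+u$, with $x$ and $u$ independent and standard normal. Put $d=\hat y_0-x_0'\hat\beta$ and $\hat\Sigma=\sum_{j\ge1}x_jx_j'$. Domination implies that $\mathbb E_\beta d^2$ is bounded in $\beta$ and that

$$\mathbb E_\beta d^2\le-2\mathbb E_\beta[d\,x_0'(\hat\beta-\beta)].$$

Multiply by $f(\beta)^2$, where $f$ is smooth with compact support, and integrate over $\beta$. The score is $\hat\Sigma(\hat\beta-\beta)$. Integration by parts and the Cauchy–Schwarz inequality therefore give

$$\int f^2\,\mathbb E_\beta d^2\,d\beta\le16\,\mathbb E|\hat\Sigma^{-1}x_0|^2\int|\nabla f|^2 .$$

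The expectation on the right is finite, because $n\ge p+4$. For $p\le2$, the last integral can be made arbitrarily small while $f=1$ on the unit ball. Hence $d=0$ almost everywhere. ∎

*Proof of Theorem 5(ii).* Let $P$ be a finitely supported distribution, and let $v\ne0$ and $a\in\mathbb R$. Consider the equal mixture of $P$ and the point mass at $(Lv,La)$, and let $L\to\infty$.

Take a training sample that contains this point. Comparison with a fixed $b$ satisfying $v'b=a$ shows that the residual sum of squares stays bounded. Hence $v'\hat\beta\to a$. Also $\hat\beta$ stays bounded, since it lies in the span of the sampled regressors, which does not depend on $L$. It follows that

$$R(\hat y^{LS})/L^2\to2^{-N}\mathbb E_P(a-v'\hat\beta)^2,\qquad R(\hat y)/L^2\ge2^{-N}\mathbb E_P(a-v'\tilde\beta)^2 .$$

Thus $\mathbb E_P(a-v'\tilde\beta)^2\le\mathbb E_P(a-v'\hat\beta)^2$ for all $a$ and $v$. Letting $a\to\pm\infty$ gives $\mathbb E_P\tilde\beta=\mathbb E_P\hat\beta$. Both sides are homogeneous polynomials in the weights of $P$, and both estimators are symmetric in the sample. Comparing coefficients, as in Halmos (1946), gives $\tilde\beta=\hat\beta$. ∎
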